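# Superefficient estimation of the marginals and the rotation number of the copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of two arbitrary continuous marginals when the copula is known and belongs to a smooth positive density on a compact convex set with smooth, positively curved boundary. For every such copula we determine the order of the minimax integrated squared error. A rate faster than $n^{-1/2}$ is possible if and only if a circle map defined by the support has irrational rotation number. If this map is smoothly conjugate to an irrational rotation, we express the rate through the rational approximations of that number. For the uniform distribution on an ellipse with correlation $\rho$, the rate is $n^{-1/2}$ for $\rho=1/2$, faster for $\rho=3/5$, and $n^{-19/30+o(1)}$ for almost every $\rho$. In this family superefficiency persists, in probability, when $\rho$ is unknown.

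KEYWORDS: copula, estimation of marginals, minimax rate, rotation number, superefficient estimation

JEL CODES: C13, C14

## 1. Introduction

Consider $n$ independent observations from a bivariate distribution with known copula and unknown continuous marginals. Klaassen and Wellner (1997) pointed out that the empirical distribution functions need not be efficient in copula models. For smooth copulas, Chen, Fan, and Tsyrennikov (2006) and Segers, Van den Akker, and Werker (2010) obtained efficient estimators, which lower the asymptotic variance but keep the rate $n^{-1/2}$. Einmahl and Van den Akker (2011) showed that the rate itself can improve, to $\log n/n$. Their copula is singular and was designed for this purpose. One would like to know whether superefficiency occurs for ordinary copulas, which property of the copula decides it, and what the rate then is.

This paper answers these questions for the copulas of smooth positive densities on compact convex sets with smooth, positively curved boundary. These copulas are absolutely continuous, and the answers are arithmetical. Take the copula of the uniform distribution on an ellipse with correlation $\rho=\cos\pi\alpha$. We prove that the minimax integrated squared error has the exact order

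$$\frac1n\,\max_{q\in\mathbb N}\ \frac{1}{q^2+n^{1/3}q^{1/2}\|q\alpha\|_{\mathbb Z}+n^{2/3}\|q\alpha\|_{\mathbb Z}^3},\tag{1}$$

where $\|\cdot\|_{\mathbb Z}$ is the distance to the nearest integer. For a general domain, the role of $\alpha$ is taken by the rotation number of a map that moves boundary points along vertical and horizontal chords.

This map goes back to John (1941), who related its periodic orbits to uniqueness in the Dirichlet problem for the wave equation. It is now called the chess billiard (Nogueira and Troubetzkoy, 2020), and it also governs internal waves (Dyatlov, Wang, and Zworski, 2021). Diophantine approximation enters minimax theory in the boxcar deconvolution problem of Johnstone and Raimondo (2004). The scales $n^{-1/3}$ and $n^{-2/3}$ used below are familiar from support estimation; see Korostelev and Tsybakov (1993). We are not aware of an earlier link between the chess billiard and copula inference.

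Section 2 introduces the copulas. In Section 3 we construct a rank-based estimator, show that it is rate optimal, and express its risk through a variational problem. Section 4 relates that problem to the rotation number and treats an unknown correlation.

## 2. The copulas

Throughout, $\Omega\subset\mathbb R^2$ is compact and convex, and its boundary $\Gamma$ is a $C^\infty$ curve with strictly positive curvature, arc length $s$ and outer unit normal $\nu=(\nu_1,\nu_2)$. The distribution $P$ on $\Omega$ has a density $p$ that is $C^\infty$ and strictly positive on $\Omega$, boundary included. Its marginal distribution functions are $P_1,P_2$, with densities $p_1,p_2$, and its copula is $C$.

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $P$ (and on the order of a moment, where one occurs). We write $c$ and $K$ for such constants, and take $n$ large.

Let $[x_-,x_+]$ be the projection of $\Omega$ on the first axis. By the Morse lemma, the signed root $\pm(x-x_-)^{1/2}$ is a smooth coordinate on $\Gamma$ minus its rightmost point. Integration over vertical chords shows that, near $x_-$, the functions $p_1$ and $P_1$ equal $(x-x_-)^{1/2}$ and $(x-x_-)^{3/2}$ times smooth positive functions. The other three extreme points behave alike. Thus, with $u=P_1(x)$,

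$$p_1(x)\asymp\{u(1-u)\}^{1/3},\qquad |p_1'|\lesssim 1/p_1,\qquad |dx/ds|\asymp p_1(x)\ \text{ on }\Gamma,\tag{2}$$

and similarly for the second coordinate.

Let $\sigma_1:\Gamma\to\Gamma$ exchange the endpoints of each vertical chord, and $\sigma_2$ those of each horizontal chord. Both are smooth orientation-reversing involutions. The chess billiard is $\beta=\sigma_2\circ\sigma_1$. Its *rotation number* $\alpha$ is the long-run average number of turns around $\Gamma$ per iteration.

The main example is the ellipse $\Omega_\rho=\{x^2-2\rho xy+y^2\le1-\rho^2\}$, with $|\rho|<1$. The uniform distribution on it has correlation $\rho$, and we call its copula $C_\rho$. With $\alpha=\arccos(\rho)/\pi$, the boundary is

$$z(\theta)=\big(\cos2\pi\theta,\ \cos(2\pi\theta-\pi\alpha)\big),\qquad\theta\in\mathbb R/\mathbb Z,$$

and in this coordinate

$$\sigma_1(\theta)=-\theta,\qquad\sigma_2(\theta)=\alpha-\theta,\qquad\beta(\theta)=\theta+\alpha.\tag{3}$$

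Next we describe how perturbations of the marginals move the boundary. Let $\mathbb H$ be the Hilbert space of pairs $H=(A,B)$ of absolutely continuous functions on $[0,1]$ that vanish at $0$ and $1$, with $\|H\|^2=\int_0^1(A'^2+B'^2)<\infty$. Put

$$h(x,y)=(a(x),b(y))=\left(\frac{A(P_1(x))}{p_1(x)},\frac{B(P_2(y))}{p_2(y)}\right),\qquad NH=h\cdot\nu\ \text{ on }\Gamma .$$

By (2), $|a(x)|\lesssim\|H\|\{u(1-u)\}^{1/6}$, so $h$ is continuous on $\Omega$. Moreover,

$$A'(u)=a'(x)+a(x)p_1'(x)/p_1(x),\tag{4}$$

and the last term is $O(|A(u)|/\{u(1-u)\})$. Hardy's inequality gives $\int a'^2p_1\,dx\lesssim\|H\|^2$. Together with (2) this yields

$$\int_\Omega(|h|^2+a'^2+b'^2)+\int_\Gamma(|h|^2+|dh/ds|^2)\,ds\lesssim\|H\|^2.\tag{5}$$

Finally, define for $L\ge1$

$$\mathcal E_L(H)=\|H\|^2+L^2\int_\Gamma(NH)^2ds,\qquad g_L(u)=\sup_{H\ne0}\frac{A(u)^2}{\mathcal E_L(H)},\qquad S(L)=\int_0^1g_L(u)\,du .$$

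Clearly $g_L\le1/4$. For $u\in[1/3,2/3]$, take $B=0$ and let $A$ be the tent at $u$ with height $1$ and half-width $1/(4L)$. Then $\mathcal E_L(H)\lesssim L$, so

$$S(L)\gtrsim1/L.\tag{6}$$

## 3. The estimator and its risk

We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, with distribution function $C(F(x),G(y))$. Here $F$ and $G$ range over the set $\mathcal F$ of all continuous distribution functions. By symmetry we only discuss $F$. The minimax risk over all estimators $\tilde F$ is

$$\mathcal R_n=\inf_{\tilde F}\sup_{F,G\in\mathcal F}\mathbb E\int(\tilde F-F)^2\,dF .$$

Let $U_i=F(X_i)$ and $V_i=G(Y_i)$. Write $A_n$ and $B_n$ for their empirical distribution functions minus the identity, and $H_n=(A_n,B_n)$. We define $NH_n$ by the formula of Section 2. The ranks satisfy

$$(R_i^X/n,\ R_i^Y/n)=(U_i+A_n(U_i),\ V_i+B_n(V_i)).$$

So the rank plot is a sample from $C$ distorted by $H_n$. We will measure the displacement of its boundary, infer $A_n$, and correct the empirical distribution function $F_n^{edf}$ accordingly. In this section $L=n^{1/3}$ and $\ell=1/L$.

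Divide $\Gamma$ into four arcs, according to which of $\pm\nu_1,\pm\nu_2$ is largest. We describe the left arc $\{\nu_1\le-1/\sqrt2\}$; the others follow by reflecting or exchanging coordinates. Let $\gamma(v)$ be the smallest $u$ such that $(u,v)$ lies in the support of $C$. By Section 2, $\gamma=|\zeta|^3$ on $(0,1)$, where $\zeta$ is smooth and $\zeta'>0$.

For $z=(x,y)$ on the left arc put $v=P_2(y)$ and $\xi=p_1(x)/|\nu_1(z)|$. Then $v$ stays in a compact subset of $(0,1)$ and $\xi\asymp|\zeta(v)|$. Hence $\gamma(v)\asymp\xi^3$, $|\gamma'(v)|\asymp\xi^2$ and $|\gamma''(v)|\lesssim\xi$. Also

$$NH(z)=-\xi^{-1}\{A(\gamma(v))-\gamma'(v)B(v)\}.$$

For $w=(w_1,w_2)$ define

$$d_z(w)=\xi^{-1}\{w_1-\gamma(v)-\gamma'(v)(w_2-v)\}+K_0(w_2-v)^2 .$$

If $|w_2-v|\le c\xi$, Taylor's formula gives $|\gamma(w_2)-\gamma(v)-\gamma'(v)(w_2-v)|\lesssim\xi(w_2-v)^2$. Otherwise $\gamma(v)+|\gamma'(v)(w_2-v)|\lesssim\xi(w_2-v)^2$. On the support of $C$ we have $w_1\ge\gamma(w_2)\ge0$. We can therefore fix $K_0\geq 1$ such that $d_z(w)\ge(w_2-v)^2$ on that support, for all $z$. Set

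$$D(z)=-\min_i d_z(R_i^X/n,R_i^Y/n)\ \text{ if }\xi\ge\ell,\qquad D(z)=0\ \text{ otherwise.}$$

The expectation of $D(z)$ depends only on $P$ and $n$, so it is known.

Let $H^u\in\mathbb H$ represent the functional $H\mapsto A(u)$ in the inner product of $\mathcal E_L$, so that $\mathcal E_L(H^u)=g_L(u)$. Put

$$\hat A(u)=L^2\int_\Gamma NH^u\,(D-\mathbb ED)\,ds,$$

and let $\hat J(u)$ be the point of $[1/n,1]$ nearest to $u+\hat A(u)$. Our estimator is

$$\hat F_n(x)=\operatorname{Leb}\{u\in[0,1]:\hat J(u)\le F_n^{edf}(x)\}.\tag{7}$$

It is a distribution function on the observations, with masses determined by the ranks.

**Theorem 3.1** *For every copula $C$ of Section 2,*

$$\mathcal R_n\asymp\sup_{F,G\in\mathcal F}\mathbb E\int(\hat F_n-F)^2dF\asymp\frac{S(n^{1/3})}{n}.$$

**Remark 1** *The risk of $\hat F_n$ is the same for all $F,G\in\mathcal F$. The superefficiency obtained below is therefore not of Hodges' type.*

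**Remark 2** *The reduction to ranks in Step 3 below is in the spirit of Yu and Chow (1991). The use of Ramsey's theorem to obtain order invariance is classical; see Moran, Snir, and Manber (1985). Step 5 adapts a deformation to the sample so that it respects a hard constraint. Richthammer (2007) uses that idea for Gibbs point processes.*

PROOF OF THEOREM 3.1: We need two elementary facts. Let $W_m$ be the smallest number such that every interval $I\subset[0,1]$ contains between $m|I|/2-W_m$ and $2m|I|+W_m$ of $U_1,\dots,U_m$. Bernstein's inequality and a union bound over endpoints in $m^{-1}\mathbb Z$ give $\mathbb EW_m^2\lesssim\log^2(m+1)$.

Next, for a finite measure $\mu$ on $[0,1]$ and a function $r\ge0$,

$$\int\big(\mu\{u:|u-t|\le r(u)\}\big)^2dt\le4\int r(u)\,\mu[u-2r(u),u+2r(u)]\,d\mu(u).\tag{8}$$

To see this, expand the square and charge each pair of intersecting intervals to the longer one.

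*Step 1: the boundary statistic.* Put $e=D-NH_n$. We show that, for all $\phi\in L^2(\Gamma)$,

$$\operatorname{Var}\int_\Gamma\phi e\,ds\lesssim\frac{\ell^2}{n}\int_\Gamma\phi^2ds.\tag{9}$$

It suffices to treat the left arc. The part where $\xi<\ell$ has length $O(\ell)$, and there $\mathbb Ee^2\lesssim\ell/n$. Cauchy–Schwarz disposes of it.

Fix $z$ with $\xi\ge\ell$ and write $d=d_z$. For $t\ge1$ and $w$ in the support of $C$, the choice of $K_0$ gives

$$d(w)\le t\ell^2\quad\Longrightarrow\quad|w_2-v|\le t\ell,\qquad|w_1-\gamma(v)|\lesssim t\xi^2\ell.\tag{10}$$

We have $-e(z)=\min_i\tilde d(U_i,V_i)$, where

$$\tilde d(w)=d(w)+\Delta(w)+K_0\{2(w_2-v)B_n(w_2)+B_n(w_2)^2\},$$

$$\Delta(w)=\xi^{-1}\{A_n(w_1)-A_n(\gamma(v))\}-\xi^{-1}\gamma'(v)\{B_n(w_2)-B_n(v)\}.$$

Let $d_{(2)}$ be the second smallest of the $d(U_i,V_i)$. With the supremum taken over the support, put

$$\Xi=\Xi(z)=1+n\|B_n\|_\infty^2+\ell^{-2}d_{(2)}+\ell^{-2}\sup_w\big(|\Delta(w)|-d(w)/4\big)_+ .$$

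All moments of $\Xi$ are bounded, uniformly in $z$ and $n$. For the term $n\|B_n\|_\infty^2$ this follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

For the term with $d_{(2)}$, take $1\le t\le c\ell^{-2}$ and consider the subset

$$\{|w_2-v|\le c\ell,\quad 0\le w_1-\gamma(w_2)\le t\xi\ell^2\}$$

of the support. On it $d\lesssim t\ell^2$ and $w_1\lesssim t\xi^3$. By (2) the copula density is at least $cw_1^{-1/3}$, so the set has probability at least $ct^{2/3}/n$. Hence $\mathbb P(d_{(2)}>Kt\ell^2)\lesssim\exp(-ct^{2/3})$. This suffices, because $d\lesssim1/\ell$ everywhere.

For the last term, recall that the oscillation of $A_n$ or $B_n$ over an interval of length $t\gtrsim1/n$ is $O(\sqrt{t/n})$ in every $L^m$. By (10), $M_k=\sup\{|\Delta(w)|:d(w)\le2^k\ell^2\}$ is therefore $O(2^{k/2}\ell^2)$ in every $L^m$. The supremum in $\Xi$ is at most $M_0+\sum_{k\ge1}M_k^3/(2^{k-3}\ell^2)^2$, which is $O(\ell^2)$ in every $L^m$.

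Now delete observation 1 from the minimum and from the counts in $A_n$ and $B_n$, keeping the divisor $n$. Call the results $\tilde d^-$ and $e^-$. Then

$$|\tilde d-\tilde d^-|(w)\lesssim\frac{1\{|U_1-\gamma(v)|\le|w_1-\gamma(v)|\}}{n\xi}+\frac{1\{|V_1-v|\le|w_2-v|\}+|w_2-v|+\Xi\ell}{n}.$$

In particular, both $\tilde d$ and $\tilde d^-$ are within $d/2+K\Xi\ell^2$ of $d$. So $|e|+|e^-|\lesssim\Xi\ell^2$, and both minima are attained at points where $d\lesssim\Xi\ell^2$. Let $E_1$ be the event that observation 1 is the unique minimizer of $\tilde d$. By (10), $|e-e^-|\lesssim Y+\Xi\ell/n$, where

$$Y=\Big(\Xi\ell^2\,1_{E_1}+\frac1n\Big)1\{|V_1-v|\le K\Xi\ell\}+\frac{1}{n\xi}1\{|U_1-\gamma(v)|\le K\Xi\xi^2\ell\}.$$

Put $Y^{(j)}=Y1\{j\le\Xi<j+1\}$ for $j\geq 1$. The variable $\Xi$ is symmetric in the observations. In computing the second moment of each of the three terms of $Y^{(j)}$, we may therefore average over the deleted index. At most one index is a unique minimizer. The numbers of observations in the two windows have $L^2$-norms $O(nj\ell)$ and $O(nj\xi^2\ell)$. Cauchy–Schwarz and the moment bounds for $\Xi$ give

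$$\mathbb E\,Y^{(j)}(z)^2\lesssim j^{-6}\ell/n^2 .$$

For every sample, $\{z:Y^{(j)}(z)\ne0\}$ has length $O(j\ell)$. For the second window this follows from $\big|U_1^{1/3}-|\zeta(v)|\big|\le|U_1-\gamma(v)|/\gamma(v)^{2/3}$. Hence

$$\mathbb E\Big(\int|\phi|Y^{(j)}ds\Big)^2\lesssim j^{-5}\ell^2n^{-2}\int\phi^2ds .$$

Summing the norms over $j$ gives $\mathbb E(\int\phi(e-e^-)ds)^2\lesssim\ell^2n^{-2}\int\phi^2ds$. By the Efron–Stein inequality the variance is at most $n$ times this quantity. This proves (9).

*Step 2: the upper bound.* Put $\phi=L^2NH^u$. On $\mathbb H$, the functional $A(u)-\int\phi\,NH\,ds$ equals $\langle H^u,H\rangle$, so it has norm $\|H^u\|$. The covariance function of $\sqrt nA_n$ and of $\sqrt nB_n$ is the reproducing kernel of either factor of $\mathbb H$. Therefore

$$\operatorname{Var}\Big(A_n(u)-\int\phi\,NH_n\,ds\Big)\le2\|H^u\|^2/n .$$

Since $D-\mathbb ED=NH_n+e-\mathbb Ee$, (9) now gives

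$$\mathbb E(\hat A(u)-A_n(u))^2\lesssim\mathcal E_L(H^u)/n=g_L(u)/n.\tag{11}$$

Let $J(u)=u+A_n(u)$ and $t=F(x)$, so that $F_n^{edf}(x)=J(t)$. If $1\{\hat J(u)\le J(t)\}\ne1\{u\le t\}$, then $|J(u)-J(t)|\le|\hat J(u)-J(u)|$. In that case

$$|u-t|\le r(u):=2|\hat A(u)-A_n(u)|+2(W_n+1)/n.$$

By (7) and (8),

$$\int(\hat F_n-F)^2dF\le16\int_0^1r^2,\qquad\|\hat F_n-F\|_\infty\le2\sup r.\tag{12}$$

The risk is thus $O(S(L)/n+n^{-2}\log^2n)$, and the second term is negligible by (6).

*Step 3: reduction to ranks.* Let $\kappa_m$ be the expected conditional variance of $U_1$ given the ranks of a sample of size $m$. It is nonincreasing in $m$. We claim that $\mathcal R_n\ge\kappa_{n+1}$.

Put $m=n+1$. We may assume that $\tilde F$ takes values in $[0,1]$. Its risk is $\mathbb E(\tilde F(X_m)-U_m)^2$, where $(X_m,Y_m)$ is an additional observation. Take $m$-subsets $I_1,I_2$ of $\mathbb N$ and a configuration of ranks. Place the $X_i$ independently and uniformly in the intervals $[k,k+1]$, $k\in I_1$, one per interval and in the order of their ranks. Place the $Y_i$ likewise using $I_2$. Round the resulting mean of $\tilde F(X_m)$ to a finite grid. Doing this for all rank configurations gives a finite coloring of the pairs $(I_1,I_2)$.

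By the product Ramsey theorem (Graham, Rothschild, and Spencer, 1990, Section 5.1), for every $M$ there are $M$-sets $\mathcal I_1,\mathcal I_2$ such that all pairs with $I_1\subset\mathcal I_1$ and $I_2\subset\mathcal I_2$ have the same color. Let $F$ and $G$ be uniform on the corresponding unions of unit intervals.

As $M\to\infty$, the probability that two observations share an interval tends to zero. So does the total variation distance between $C$ and its $M\times M$ checkerboard approximation, because $C$ has a density. Under that approximation all coordinates are independent and uniform given their intervals, and the intervals determine $U_m$ within $1/M$. By Jensen's inequality, the risk is at least that of a function of the ranks, up to errors that vanish as $M\to\infty$ and the grid is refined. This proves the claim.

Now let $\eta$ be a Poisson process with intensity $2nP$ and points $(x_i,y_i)$, $i\le M$, where $M$ now denotes the number of points. Put $U_i=P_1(x_i)$, and let $\tilde U_i$ be its conditional mean given $M$ and the ranks. Define

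$$T_u=\#\{i:U_i\le u\}-\#\{i:\tilde U_i\le u\}.$$

Apply (8) to the counting measure of the $U_i$, with radii $|\tilde U_i-U_i|$. This gives $\int T_u^2du\lesssim M\sum_i(\tilde U_i-U_i)^2+W_M^2$. As $\mathbb P(M\le n)$ is exponentially small,

$$\int_0^1\operatorname{Var}T_u\,du\lesssim n^2\mathcal R_n+\log^2n.\tag{13}$$

*Step 4: an information inequality.* Fix $u\in(0,1)$, and write $T=T_u$ and $x_0=P_1^{-1}(u)$. The rank statistic $T^0=\#\{i:\tilde U_i\le u\}$ is defined for any finite planar configuration without ties. Put

$$\tau(z)=\mathbb ET(\eta+\delta_z)-\mathbb ET=1\{x\le x_0\}-\tau^0(z),\qquad\tau^0(z)=\mathbb ET^0(\eta+\delta_z)-\mathbb ET^0 .$$

For fixed $n$ the function $\tau^0$ is Lipschitz, since moving $z$ changes the ranks only when it passes a coordinate of a point of $\eta$.

Let $A$ and $B$ be smooth with compact support in $(0,1)$. For small $t$ the map $z\mapsto z+th(z)$ preserves ranks. It carries $P$ to a law $P^t$ at total variation distance $O(t)$. Replacing $P$ by $P^t$ leaves $\mathbb ET^0$ unchanged. On the other hand, expanding the product measures shows that it changes $\mathbb ET^0$ by $2n\int\tau^0d(P^t-P)+O(t^2)$. Hence $\int h\cdot\nabla\tau^0\,dP=0$. The divergence theorem on $\Omega$ and on $\Omega\cap\{x\le x_0\}$ now gives

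$$A(u)=\int_\Omega\tau\operatorname{div}(ph)-\int_\Gamma\tau\,p\,NH\,ds .$$

Such $H$ are dense in $\mathbb H$. By (5),

$$g_L(u)\lesssim\int\tau^2dP+\ell^2\int_\Gamma\tau^2ds.\tag{14}$$

We use the Mecke formula $\mathbb E\sum_{w\in\eta}f(w,\eta)=2n\int\mathbb Ef(w,\eta+\delta_w)\,dP(w)$. It shows that $2n\int\tau^2dP$ is both the variance of $\sum_{w\in\eta}\tau(w)$ and its covariance with $T$. Thus $2n\int\tau^2dP\le\operatorname{Var}T$. Step 5 shows that, uniformly in $u$ and $\varepsilon\in(0,1/2]$,

$$\int_\Gamma\tau^2ds\lesssim\ell\,\big(\varepsilon^{-1}\operatorname{Var}T+\varepsilon^2L^2+1\big).\tag{15}$$

Combining (13)–(15), we get

$$S(L)\lesssim\varepsilon^{-1}(n\mathcal R_n+n^{-1}\log^2n)+\varepsilon^2/L.$$

By (6), a small fixed $\varepsilon$ yields $S(L)\lesssim n\mathcal R_n$, as required.

*Step 5: proof of (15).* We treat the left arc. The right arc is its mirror image. For the other two arcs the deformations below are vertical, and they leave $T$ exactly unchanged.

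Split the arc into pieces $\Gamma_j$ with lengths between $\ell/2$ and $\ell$, and put $r_j=\ell\max(\ell,\max_{\Gamma_j}p_1)$. Let $I_j$ be the $r_j$-neighborhood of the projection of $\Gamma_j$ on the first axis, and let $\Sigma_j=I_j\times\mathbb R$. By (2), $|I_j|\lesssim r_j$, and $(x-x_-)_+^{1/2}$ varies by $O(\ell)$ over $I_j$. Hence the strips $\Sigma_j$ have bounded overlap, $\Gamma\cap\Sigma_j$ has length $O(\ell)$, and $P(\Sigma_j)\lesssim r_j^2/\ell$.

Let $T^{(j)}$ be obtained from $T-\mathbb ET$ by integrating out $\eta$ outside $\Sigma_j$. For disjoint strips these projections are orthogonal. So

$$\sum_j\mathbb E(T^{(j)})^2\lesssim\operatorname{Var}T.\tag{16}$$

Fix $z=(x_z,y_z)\in\Gamma_j$. For integers $k\ge0$ and $t\in[0,1]$ define

$$\Phi(x,y)=\Phi_{k,t}(x,y)=\Big(x+t\varepsilon\ell^2\big(2^{-k}-|x-x_z|/r_j\big)_+,\ y\Big).$$

This homeomorphism preserves ranks and is the identity outside $\Sigma_j$. It moves $z$ into the layer $Q_j=\Gamma_j+[0,\ell^2]\times\{0\}\subset\Omega$, which satisfies $nP(Q_j)\lesssim1$.

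The map may push other points out of $\Omega$. Let $O_k=\{w\in\Omega:\Phi_{k,1}(w)\notin\Omega\}$. The part of $\Gamma$ with $|x-x_z|\le2^{-k}r_j$ has length

$$O\big(\min\{(2^{-k}r_j)^{1/2},\ 2^{-k}r_j/p_1(x_z)\}\big)=O(2^{-k/2}\ell).$$

The set $O_k$ lies within horizontal distance $2^{-k}\ell^2$ of this part, so $nP(O_k)\lesssim2^{-3k/2}$. Let $k^*$ be the first $k$ with $\eta(O_k)=0$. Then $\mathbb P(k^*=k)\lesssim2^{-3k/2}$. By convexity, $\Phi_{k,t}\eta$ lies in $\Omega$ for all $t\in[0,1]$ when $k^*=k$.

Consequently the law of $\Phi\eta$, restricted to the event $\{k^*=k\}$, has a density $\Lambda=\Lambda_{z,k,t}$ with respect to the law of $\eta$. This density depends only on the points in $\Sigma_j$. On $\{k^*=k\}$,

$$\Lambda(\Phi\eta)=\Pi:=\prod_{w\in\eta}\vartheta(w),\qquad\vartheta(w)=\frac{p(w)}{p(\Phi w)\det\Phi'(w)}.$$

Here we extend $p$ to a positive Lipschitz function near $\Omega$, so that $\Pi$ is always defined.

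We have $\vartheta\asymp1$ and $|\vartheta-1|\lesssim(\ell^2/r_j)1_{\Sigma_j}$, so $n\int(\vartheta-1)^2dP\lesssim1$. Also $\int(1/\vartheta-1)\,dP=\int_{\Phi\Omega}p-\int_\Omega p=O(\ell^3)$. It follows that $\mathbb E\Pi^m=\exp\{2n\int(\vartheta^m-1)dP\}\lesssim1$ for each $m$. Since $(\Phi\eta)(Q_j)$ is Poisson with bounded mean, Hölder's inequality gives

$$\mathbb E\big[\Lambda^2(1+\eta(Q_j))\big]=\mathbb E\big[1\{k^*=k\}\,\Pi\,(1+(\Phi\eta)(Q_j))\big]\lesssim\mathbb P(k^*=k)^{5/6}\lesssim2^{-5k/4}.\tag{17}$$

Applying $\Phi$ to $\eta+\delta_z$ changes $T$ only if $x_0\in I_j$. The change is then at most the number of points with $|x-x_0|\le\varepsilon\ell^2$. Therefore

$$\tau(z)=\sum_{k\ge0}\tau_k(z)+O(1+\varepsilon L)1\{x_0\in I_j\},\qquad\tau_k(z)=\int_0^1\mathbb E\big[T^{(j)}(\eta+\delta_{\Phi_{k,t}z})\,\Lambda_{z,k,t}\big]dt .$$

The map $(z,t)\mapsto\Phi_{k,t}z$ is injective into $Q_j$, with Jacobian of order $2^{-k}\varepsilon\ell^2$. By Cauchy–Schwarz, (17) and the Mecke formula,

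$$\int_{\Gamma_j}\tau_k^2\,ds\lesssim\frac{2^{-k/4}}{\varepsilon\ell^2}\int_{Q_j}\mathbb E\frac{T^{(j)}(\eta+\delta_w)^2}{1+\eta(Q_j)}\,dP(w)\le\frac{2^{-k/4}\ell}{\varepsilon}\,\mathbb E(T^{(j)})^2 .$$

Sum the norms over $k$, and then sum over $j$ using (16). Only boundedly many $I_j$ contain $x_0$, so (15) follows. □

## 4. The rotation number and the rate

The next two theorems are the main results of this paper. The first decides when superefficiency occurs.

**Theorem 4.1** *Let $C$ be a copula of Section 2, with rotation number $\alpha$.*

*(i) If $\alpha$ is rational, then $\mathcal R_n\asymp1/n$.*

*(ii) If $\alpha$ is irrational, then $n\mathcal R_n\to0$. Moreover, there are estimators with $\sqrt n\|\tilde F_n-F\|_\infty\to0$ in probability, uniformly in $F,G\in\mathcal F$.*

**Theorem 4.2** *If in addition $\beta$ is $C^\infty$-conjugate to the rotation by an irrational $\alpha$, then $\mathcal R_n$ has the exact order (1).*

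The *irrationality exponent* $\mu\in[2,\infty]$ of $\alpha$ is the supremum of all $\mu'$ such that $\|q\alpha\|_{\mathbb Z}\le q^{1-\mu'}$ for infinitely many $q$. It equals $2$ for almost every $\alpha$. The number $\alpha$ is *badly approximable* if $\inf_qq\|q\alpha\|_{\mathbb Z}>0$.

A $C^\infty$ circle diffeomorphism whose rotation number is irrational with $\mu<\infty$ is $C^\infty$-conjugate to a rotation (Yoccoz, 1984). So Theorem 4.2 applies to every copula of Section 2 with such a rotation number. By (3) and Theorem 4.1(i), formula (1) holds for $C_\rho$ for every $\rho\in(-1,1)$.

**Corollary 4.3** *Under the assumptions of Theorem 4.2, $\mathcal R_n\gtrsim n^{-19/15}$, and $\mathcal R_n\asymp n^{-19/15}$ if and only if $\alpha$ is badly approximable. Furthermore,*

$$\liminf_{n\to\infty}\frac{-\log\sqrt{\mathcal R_n}}{\log n}=\frac12+\frac{2}{6\mu+3},\qquad\limsup_{n\to\infty}\frac{-\log\sqrt{\mathcal R_n}}{\log n}=\frac{19}{30}.$$

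*In particular, the rate for $C_\rho$ is $\sqrt{\mathcal R_n}=n^{-19/30+o(1)}$ for almost every $\rho$.*

**Remark 3** *For rational $\rho\in(-1,1)$, the number $\arccos(\rho)/\pi$ is rational only if $\rho\in\{0,\pm1/2\}$ (Niven, 1956). So $C_\rho$ allows superefficient estimation at every rational correlation except these three.*

**Remark 4** *In the case $\mu=\infty$, and without a smooth conjugacy, Theorems 3.1 and 4.1 still apply, but we do not evaluate $S(L)$. We also do not determine the exact rate in the sup-norm.*

Although the rate is sensitive to the arithmetic of $\rho$, superefficiency does not require knowledge of $\rho$.

**Theorem 4.4** *Suppose the copula is $C_\rho$ with $\rho\in(-1,1)$ unknown. There is a single sequence of estimators such that $n\int(\tilde F_n-F)^2dF\to0$ in probability, uniformly in $F,G\in\mathcal F$, at every $\rho$ for which $\arccos(\rho)/\pi$ is irrational.*

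PROOF OF THEOREM 4.1: We use two classical facts on orientation-preserving $C^2$ circle diffeomorphisms (Katok and Hasselblatt, 1995, Chapters 11 and 12). If the rotation number is irrational, every orbit is dense (Denjoy's theorem). If it is rational, periodic points exist and share one period, and the forward and backward iterates of any closed arc of nonperiodic points approach the set of periodic points uniformly.

The equation $NH=0$ says that $h$ is tangent to $\Gamma$, say $h=\psi\,dz/ds$ with $\psi$ continuous. The first component of such a field depends only on $x$, and the second only on $y$, exactly when

$$\psi\circ\sigma_i=\sigma_i'\,\psi,\qquad i=1,2.\tag{18}$$

Let $\alpha$ be irrational and $NH=0$. By (18), $\psi$ vanishes at the fixed points of $\sigma_1$, and its zero set is invariant under $\beta$. Hence $\psi=0$, and $N$ is injective.

It follows that $g_L(u)\to0$ for each $u$. Otherwise there would be $L_k\to\infty$ and $H_k$ with $\mathcal E_{L_k}(H_k)=1$ and $|A_k(u)|$ bounded away from zero. A weak limit would be a nonzero element of the kernel of $N$. By dominated convergence $S(L)\to0$, so $n\mathcal R_n\to0$.

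For the sup-norm, replace $\hat A$ by its linear interpolant on the grid $\{k/m_n\}$. If $m_n\to\infty$ slowly enough, (11) and the asymptotic equicontinuity of $\sqrt nA_n$ give $\sqrt n\|\hat A-A_n\|_\infty\to0$ in probability. Now apply (12).

Let $\alpha$ be rational, and let $\mathcal G=\{\beta^k,\sigma_1\beta^k:k\in\mathbb Z\}$ be the group generated by the two involutions. If all points are periodic, $\mathcal G$ is finite. Each orientation-reversing element has only two fixed points. We can therefore choose a point fixed by no nontrivial element of $\mathcal G$, and we take it nonperiodic if nonperiodic points exist. Only finitely many images of a short closed arc $J$ around this point meet $J$. After shrinking $J$, its images under $\mathcal G$ are pairwise disjoint.

Take a smooth $\psi_0\ne0$ supported inside $J$. Set $\psi(g(s))=g'(s)\psi_0(s)$ for $s\in J$ and $g\in\mathcal G$, and set $\psi=0$ elsewhere. Then (18) holds, and $\psi'\circ g=\psi_0'+\psi_0\,g''/g'$. For $k\ge1$,

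$$\frac{(\beta^k)''}{(\beta^k)'}=\sum_{i<k}\Big(\frac{\beta''}{\beta'}\circ\beta^i\Big)(\beta^i)'.$$

We apply Denjoy's distortion argument. Since $\sum_i|\beta^iJ|\le|\Gamma|$, integration over $J$ shows that $\log(\beta^k)'$ has bounded oscillation on $J$. Hence $(\beta^k)'\lesssim|\beta^kJ|/|J|$ there, and the displayed sum is bounded uniformly in $k$. The same holds for negative powers and after composition with $\sigma_1$. So $\psi$ is Lipschitz.

As $\psi$ vanishes where $dx/ds$ does, $|\psi|\lesssim|dx/ds|$. Thus $a=\psi\,dx/ds$ is a Lipschitz function of $x$ with $|a|\lesssim p_1^2$. By (4), the corresponding $A$ is Lipschitz and vanishes at $0$ and $1$. The same is true of $B$. We have found $H\in\mathbb H$ with $NH=0$ and $A\ne0$. Hence $S(L)\ge\int A^2/\|H\|^2>0$ for all $L$, and Theorem 3.1 gives (i). □

PROOF OF THEOREM 4.2: Choose a smooth coordinate $\theta\in\mathbb R/\mathbb Z$ on $\Gamma$ with $\beta(\theta)=\theta+\alpha$. Since $\sigma_1\beta=\beta^{-1}\sigma_1$, the function $\sigma_1(\theta)+\theta$ is $\beta$-invariant, hence constant. After a shift of $\theta$, (3) holds. Writing dots for derivatives in $\theta$, we have $|\dot x|\asymp\|2\theta\|_{\mathbb Z}$ and $|\dot y|\asymp\|2\theta-\alpha\|_{\mathbb Z}$. Put

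$$\Theta_L(q)=q^2+Lq^{1/2}\|q\alpha\|_{\mathbb Z}+L^2\|q\alpha\|_{\mathbb Z}^3 .$$

By Theorem 3.1 we must show that $S(L)\asymp1/\min_q\Theta_L(q)$.

Call $q$ a *denominator* if $\delta=\|q\alpha\|_{\mathbb Z}$ is smaller than at all smaller positive integers. The minimum of $\Theta_L$ is attained at a denominator. By the theory of continued fractions, $q\alpha=m\pm\delta$ with $m$ coprime to $q$, and the next denominator $q'$ satisfies $1/(2q')<\delta<1/q'$.

*Step 1: the lower bound.* Fix a denominator $q$ and $\omega\in[\delta,1/q]$. For $k\in\mathbb Z$, let $j\in\{0,\dots,q-1\}$ solve $jm\equiv k\pmod q$, and put

$$t_k=\frac kq+\Big(\frac jq-\frac12\Big)(q\alpha-m)\,1\{j\ne0\}.$$

This sequence is increasing, with $t_{-k}=-t_k$ and $t_{k+q}=t_k+1$. Moreover $t_{k+m}=t_k+\alpha$, unless $t_k$ or $t_{k+m}$ is an integer. In that case the two sides differ by at most $\delta$.

Let $\chi$ be the square wave that equals $(-1)^k$ on $(t_k,t_{k+1})$, convolved with the uniform density on $[-\omega/4,\omega/4]$. Then $\chi$ is odd and has period $2$. Also $|\chi|\le1$, with equality on at least half of $[0,1]$, and $\int_0^2\chi'^2\lesssim q/\omega$. The difference $\chi(t)-(-1)^m\chi(t-\alpha)$ is $O(\delta/\omega)$, and it vanishes at distance more than $2\omega$ from $\mathbb Z\cup(\mathbb Z+\alpha)$. By (3), the formulas

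$$a=\dot x(\theta)\chi(2\theta),\qquad b=(-1)^m\dot y(\theta)\chi(2\theta-\alpha)$$

define functions of $x$ and of $y$, respectively.

By (2) and (4), $|A'|\lesssim|\chi'(2\theta)|+1/|\dot x|$, while $|du/d\theta|\asymp\dot x^2$. The same holds for $B$. So $\|H\|^2\lesssim q/\omega$ and $\int A^2\gtrsim1$. Furthermore,

$$|NH|\asymp|\dot x\dot y|\,|\chi(2\theta)-(-1)^m\chi(2\theta-\alpha)|.$$

This is $O(\delta)$ on a set of length $O(\omega)$ and zero elsewhere. Hence $1/S(L)\lesssim q/\omega+L^2\delta^2\omega$. Taking for $\omega$ the point of $[\delta,1/q]$ nearest to

$$\omega^*=q^{1/2}/(L\delta)$$

gives $1/S(L)\lesssim\Theta_L(q)$.

*Step 2: reduction to the circle.* For a bounded linear functional $\lambda$ of $H$ write $[\lambda]^2=\sup_H\lambda(H)^2/\mathcal E$, where $\mathcal E=\mathcal E_L(H)$. Then $[\cdot]$ is a Hilbert norm. We use the inequality

$$\sup_If^2\le\frac2{|I|}\int_If^2+2|I|\int_If'^2,\tag{19}$$

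valid on any interval $I$.

On $\Gamma$ write $h=\psi\dot z+(NH)\nu$. By (5), both $\psi$ and $NH$ have squared $H^1$-norm $O(\mathcal E)$. By (19), $[NH(\theta)]^2\lesssim1/L$. So $g_L(P_1(x(\theta)))\lesssim[\psi(\theta)]^2+1/L$. Since $a$ depends only on $x$, and $b$ only on $y$,

$$|\dot x(\theta)|\,|\psi(\theta)+\psi(-\theta)|\le|NH(\theta)|+|NH(-\theta)|,$$

$$|\dot y(\theta)|\,|\psi(\theta)+\psi(\alpha-\theta)|\le|NH(\theta)|+|NH(\alpha-\theta)|.$$

Let $w(\theta)$ be the distance on the circle from $\theta$ to $\{0,\tfrac12,-\tfrac\alpha2,\tfrac{1-\alpha}2\}$. The first inequality at $\theta$ and the second at $-\theta$ give

$$\int_0^1\dot\psi^2\,d\theta+L^2\int_0^1w(\theta)^2\{\psi(\theta+\alpha)-\psi(\theta)\}^2d\theta\lesssim\mathcal E.\tag{20}$$

The first inequality and (19) also give $[\psi(\theta)+\psi(-\theta)]^2\lesssim1/L$ for $\theta\in[1/8,3/8]$. Any functional $\lambda$ thus satisfies $[\lambda]^2\lesssim1/L+\int[\psi(\theta)-\lambda]^2d\theta$. Therefore

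$$S(L)\lesssim\frac1L+\int_0^1[\psi(\theta)-\lambda]^2d\theta.\tag{21}$$

*Step 3: fluctuations along an orbit.* Fix any denominator $q$ and let $I=[0,2/q]$. Define

$$\Psi(t)=(\psi(t+i\alpha))_{0\le i<2q},\qquad f(t)=\frac1q\sum_{i<q}\Psi_i(t),\qquad w_*(t)=\min_{i<2q}w(t+i\alpha).$$

Comparing $i\alpha$ with $im/q$ shows that the intervals $I+i\alpha$, $i<2q$, cover the circle. It also shows that any arc of length $k/q$, with $k\ge1$, contains $O(k)$ of the points $i\alpha$, $i<2q$. In particular $w_*\le2/q$, and $w_*$ is the distance to a set with $O(1)$ points in each interval of length $1/q$. Moreover $\sum_iw(t+i\alpha)^{-2}\lesssim w_*(t)^{-2}$.

Write $\operatorname{osc}\Psi=\max_i\Psi_i-\min_i\Psi_i$. By (20) and Cauchy–Schwarz, over any interval of length $O(1/q)$,

$$\int\Big\{|\Psi'|^2+qf'^2+L^2\sum_{i<2q-1}w(t+i\alpha)^2(\Psi_{i+1}-\Psi_i)^2+L^2w_*^2(\operatorname{osc}\Psi)^2\Big\}dt\lesssim\mathcal E.\tag{22}$$

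Put $\underline w_i=\min_{t\in I}w(t+i\alpha)$. Let $\mu_1\le\dots\le\mu_{2q}$ be the eigenvalues of the form $\sum_i\underline w_i^2(\Psi_{i+1}-\Psi_i)^2$ on $\mathbb R^{2q}$, with orthonormal eigenvectors $e_k$. There is a constant $k_0$ such that

$$\mu_k\gtrsim(k/q)^3\qquad\text{for }k>k_0.\tag{23}$$

Indeed, let $1\le j\le q$. Only $O(j)$ links $(i,i+1)$ have $\underline w_i\le j/q$, and over the other links $\sum\underline w_i^{-2}\lesssim q^2/j$. So we can cut the indices into $O(j)$ consecutive blocks of size at most $q/j$, each with $\sum\underline w_i^{-2}\le q^2/j^2$ over its internal links. On vectors with zero sum in each block, the form is at least $(j/q)^3|\Psi|^2$. The min-max principle gives (23).

Let $f_k(t)=\sum_i(\Psi_i(t)-f(t))e_{k,i}$. Then $\sum_i[\Psi_i(t)-f(t)]^2=\sum_k[f_k(t)]^2$. For $k>k_0$, (22) gives $\int_I(f_k'^2+L^2\mu_kf_k^2)\lesssim\mathcal E$. By (19) and (23), for $t\in I$,

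$$\sum_{k>k_0}[f_k(t)]^2\lesssim\sum_{k>k_0}\Big(\frac1{L\sqrt{\mu_k}}+\frac q{L^2\mu_k}\Big)\lesssim\frac{q^{3/2}}L+\frac{q^4}{L^2}.$$

For $k\le k_0$ we use $f_k^2\le2q(\operatorname{osc}\Psi)^2$. Let $0<\omega\le1/q$. The interval $[t,t+\omega]$ contains a subinterval of length $c\omega$ on which $w_*\ge c\omega$. By (22), $f_k^2\lesssim q\mathcal E/(L^2\omega^3)$ at some point of that subinterval. Hence

$$[f_k(t)]^2\lesssim\omega+q/(L^2\omega^3).$$

Since $\omega\le1/q$, the right-hand side dominates $q^{3/2}/L+q^4/L^2$, and also $q/L$. We integrate over $I$ and take $\lambda=f(0)$ in (21). This gives

$$S(L)\lesssim\frac\omega q+\frac1{L^2\omega^3}+\sup_{t\in I}[f(t)-f(0)]^2.\tag{24}$$

*Step 4: the orbit average.* By (22), $[f(t)-f(t')]^2\lesssim|t-t'|/q$ whenever $|t-t'|\lesssim1/q$. With $\omega=1/q$, (24) gives, for every denominator $q$,

$$S(L)\lesssim q^{-2}+q^3L^{-2}.\tag{25}$$

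Now let $\delta\le\omega\le1/q$. The set $I\cap\{w_*<\omega\}$ consists of $O(1)$ intervals of length $O(\omega)$. The increment of $f$ over each has squared norm $O(\omega/q)$. The rest of $I$ also consists of $O(1)$ intervals; let $[t,t']$ lie in one of them.

Since $f(\cdot\pm\delta)=q^{-1}\sum_{q\le i<2q}\Psi_i$, with the sign of $q\alpha-m$, we have $|f(\cdot\pm\delta)-f|\le\operatorname{osc}\Psi$. By (22),

$$\Big[\frac1\delta\int_t^{t'}\{f(r\pm\delta)-f(r)\}\,dr\Big]^2\lesssim\frac1{L^2\delta^2}\int_t^{t'}w_*^{-2}\lesssim\frac1{L^2\delta^2\omega}.$$

Up to sign, the functional on the left is the difference of the means of $f$ over intervals of length $\delta$ adjacent to $t'$ and to $t$. This differs from $f(t')-f(t)$ by a functional of squared norm $O(\delta/q)$. So (24) gives

$$S(L)\lesssim\frac\omega q+\frac1{L^2\delta^2\omega},\qquad\delta\le\omega\le1/q.\tag{26}$$

Finally, choose consecutive denominators $q\le L^{2/5}<q'$. There are three cases.

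- If $\omega^*>1/q$, then $\Theta_L(q)\le3q^2$, and (25) gives $S(L)\lesssim q^{-2}$.
- If $\delta\le\omega^*\le1/q$, then $\Theta_L(q)\le3Lq^{1/2}\delta$, and (26) with $\omega=\omega^*$ gives $S(L)\lesssim1/(Lq^{1/2}\delta)$.
- If $\omega^*<\delta$, then $\Theta_L(q)\le3L^2\delta^3$, and (25) for $q'$ gives $S(L)\lesssim q'^3/L^2\le1/(L^2\delta^3)$.

In each case $S(L)\lesssim1/\Theta_L(q)$, which completes the proof. □

PROOF OF COROLLARY 4.3: The order of $\min\Theta_L$ does not change when $L$ is rounded to the form $n^{1/3}$, so we may let $L$ vary continuously. Dirichlet's theorem provides $q\le L^{2/5}$ with $\delta=\|q\alpha\|_{\mathbb Z}\le L^{-2/5}$. Thus $\min\Theta_L\le3L^{4/5}$.

If $\alpha$ is badly approximable, then $\Theta_L(q)\gtrsim q^2+L^2q^{-3}\gtrsim L^{4/5}$ for all $q$. If it is not, take a sequence with $q\delta\to0$ and put $L=q^{3/2}/\delta$. Then $\Theta_L(q)\le3q^2=o(L^{4/5})$.

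For the upper limit, let $L^{2/5}$ be a denominator. Every smaller $q$ has $\delta\ge L^{-2/5}/2$, so $\min\Theta_L\ge L^{4/5}/8$.

For the lower limit, any $\mu'>\mu$ gives $\Theta_L(q)\ge c_{\mu'}(q^2+Lq^{3/2-\mu'})\ge c_{\mu'}L^{4/(2\mu'+1)}$. Conversely, if $\mu'\ge2$ and $\delta\le q^{1-\mu'}$, then $L=q^{\mu'+1/2}$ gives $\Theta_L(q)\le3L^{4/(2\mu'+1)}$. Substituting $L=n^{1/3}$ yields all claims. □

PROOF OF THEOREM 4.4: Both marginals of the uniform distribution on $\Omega_\rho$ are the semicircle law, whatever $\rho$ is. So the points $\hat Z_i=(P_1^{-1}(R_i^X/n),P_1^{-1}(R_i^Y/n))$ are observable. Let $Z_i=(P_1^{-1}(U_i),P_1^{-1}(V_i))$. For a unit vector $\nu$ with $\nu_1\nu_2\ne0$, let $z_\rho(\nu)$ be the boundary point with normal $\nu$, and put

$$m_\rho(\nu)=\nu\cdot z_\rho(\nu)=(1+2\rho\nu_1\nu_2)^{1/2},\qquad\hat m(\nu)=\max_i\nu\cdot\hat Z_i .$$

A cap of depth $t$ has probability of order $t^{3/2}$, so $\max_i\nu\cdot Z_i=m_\rho(\nu)+O_P(n^{-2/3})$. As $\max_i|\hat Z_i-Z_i|\to0$, both maxima are attained at indices with $Z_i=z_\rho(\nu)+o_P(1)$. Both marginal densities are positive at $z_\rho(\nu)$. The asymptotic equicontinuity of $\sqrt nH_n$ therefore gives

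$$\hat m(\nu)=m_\rho(\nu)+NH_n(z_\rho(\nu))+o_P(n^{-1/2}).$$

This holds locally uniformly in $\rho$, because the laws of $A_n$ and of $B_n$ do not depend on $\rho$ and the geometric constants are locally bounded.

Let $\hat\rho$ be $\hat m((1,1)/\sqrt2)^2-1$, truncated to $[-1+1/n,1-1/n]$. Then $\hat\rho-\rho=O_P(n^{-1/2})$, and

$$\hat m(\nu)-m_{\hat\rho}(\nu)=\lambda_{\rho,\nu}(H_n,\rho-\hat\rho)+o_P(n^{-1/2}),$$

where $\lambda_{\rho,\nu}(H,t)=NH(z_\rho(\nu))+t\,\partial_\rho m_\rho(\nu)$.

Take a dense sequence $\nu^1,\nu^2,\dots$ of such directions. For $k\in\mathbb N$, let $c(u,\rho)\in\mathbb R^k$ minimize

$$\Big\|A(u)-\sum_{j\le k}c_j\lambda_{\rho,\nu^j}\Big\|_*^2+|c|^2/k,$$

where $\|\cdot\|_*$ is the dual norm of $\mathbb H\times\mathbb R$. The minimizer is continuous in $(u,\rho)$. Call the minimum $\varepsilon_k(u,\rho)$; it is at most $1/4$. Define $\tilde F_n$ by (7), now with

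$$\hat A(u)=\sum_{j\le k}c_j(u,\hat\rho)\{\hat m(\nu^j)-m_{\hat\rho}(\nu^j)\}.$$

For fixed $k$, this differs from $\sum_jc_j(u,\rho)\lambda_{\rho,\nu^j}(H_n,\rho-\hat\rho)$ by $o_P(n^{-1/2})$, uniformly in $u$ and locally uniformly in $\rho$. By a diagonal argument, the same holds for some $k=k_n\to\infty$ that does not depend on $\rho$. As in Step 2 of the proof of Theorem 3.1,

$$n\int_0^1(\hat A-A_n)^2du=O_P\Big(\int_0^1\varepsilon_{k_n}(u,\rho)\,du\Big)+o_P(1).$$

By (12) and dominated convergence, it remains to show that the $\lambda_{\rho,\nu^j}$ span a dense subspace of the dual when $\alpha$ is irrational.

Suppose they all vanish at $(H,t)$. By continuity, $\lambda_{\rho,\nu}(H,t)=0$ for all $\nu$. In the parametrization of Section 2, $\partial_\rho m_\rho=\nu\cdot\partial_\rho z(\theta)$, and $\partial_\rho z(\theta)$ is a nonzero constant multiple of $(0,\dot y)$. Hence

$$(a,\ b+t'\dot y)=\psi\,(\dot x,\dot y),$$

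where $\psi$ is continuous and $t'$ is $t$ times a nonzero constant. By (3), $\psi=a/\dot x$ is odd under $\theta\mapsto-\theta$, and $\psi-t'=b/\dot y$ is odd under $\theta\mapsto\alpha-\theta$. Both have integral zero, so $t=0$. Then $NH=0$, and $H=0$ by the proof of Theorem 4.1. □

## References

Chen, X., Y. Fan, and V. Tsyrennikov (2006). Efficient estimation of semiparametric multivariate copula models, *Journal of the American Statistical Association* 101, 1228–1240.

Dyatlov, S., J. Wang, and M. Zworski (2021). Mathematics of internal waves in a 2D aquarium, arXiv:2112.10191.

Einmahl, J.H.J. and R. van den Akker (2011). Superefficient estimation of the marginals by exploiting knowledge on the copula, *Journal of Multivariate Analysis* 102, 1315–1319.

Graham, R.L., B.L. Rothschild, and J.H. Spencer (1990). Ramsey theory (2nd ed.). New York: Wiley.

John, F. (1941). The Dirichlet problem for a hyperbolic equation, *American Journal of Mathematics* 63, 141–154.

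Johnstone, I.M. and M. Raimondo (2004). Periodic boxcar deconvolution and Diophantine approximation, *Annals of Statistics* 32, 1781–1804.

Katok, A. and B. Hasselblatt (1995). Introduction to the modern theory of dynamical systems. Cambridge: Cambridge University Press.

Klaassen, C.A.J. and J.A. Wellner (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable, *Bernoulli* 3, 55–77.

Korostelev, A.P. and A.B. Tsybakov (1993). Minimax theory of image reconstruction. New York: Springer-Verlag.

Moran, S., M. Snir, and U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity, *Journal of the ACM* 32, 938–949.

Niven, I. (1956). Irrational numbers. Carus Mathematical Monographs 11, Mathematical Association of America.

Nogueira, A. and S. Troubetzkoy (2020). Chess billiards, arXiv:2007.14773.

Richthammer, T. (2007). Translation-invariance of two-dimensional Gibbsian point processes, *Communications in Mathematical Physics* 274, 81–122.

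Segers, J.J.J., R. van den Akker, and B.J.M. Werker (2010). Improving upon the marginal empirical distribution functions when the copula is known, Working paper.

Yoccoz, J.-C. (1984). Conjugaison différentiable des difféomorphismes du cercle dont le nombre de rotation vérifie une condition diophantienne, *Annales Scientifiques de l'École Normale Supérieure* 17, 333–359.

Yu, Q. and M.-S. Chow (1991). Minimaxity of the empirical distribution function in invariant estimation, *Annals of Statistics* 19, 935–951.
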